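# Symbolic models of accessible continuous-time systems: the optimal degree over memoryless quantizers is $2^{n/2+o(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic models without time sampling are obtained by quantizing the state of a continuous-time system. With the usual cubic lattice in $\mathbb R^n$, a symbol can have $3^n$ successors. This paper determines how far any memoryless quantizer of bounded error can reduce this number. Firstly, for every accessible system on $\mathbb R^n$ with a compact input set, some symbol has at least $2^{n/2}$ successors or predecessors. This holds whatever the number and shape of the cells. Then, a quantizer is constructed for which both numbers are at most $2^{n/2+o(n)}$, exponentially fewer than the number of neighbors of any lattice Voronoi cell. Its densities of symbols and transitions are also optimal up to subexponential factors. The lower bound follows from an entropy power inequality for covers, which also shows that every triangulation of the $n$-torus has at least $2^{n/2}$ vertices.

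## I. Introduction

A symbolic model replaces a control system by a graph on which controllers can be synthesized [1]. Yu and Dimarogonas [2], [3] dispense with time sampling. They quantize a continuous trajectory on a cubic lattice, and a control interface keeps the concrete state close to the current symbol. The error estimate for this interface uses only the accuracy of the quantizer, so the cells may be redesigned to simplify the graph. The number of symbols is then limited by volume. It is less clear what limits the number of transitions at a symbol, because in an arbitrarily short time these depend on which cells touch.

For sampled systems, the number of transitions has been optimized over rectangular grids [4]. For lattice Voronoi partitions, every cell touches at least $2^{n+1}-2$ others [5]. For arbitrary bounded cells, Lebesgue's covering theorem gives $n+1$ cells through one point. This count is attained even by the cells that meet a small ball [6], [7], but it says little about the neighbors of a whole cell.

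The periodic case contains a classical problem. The $n$-torus has a triangulation with $2^{n+1}-1$ vertices [8], while the standard lower bound, obtained from cup products, is $(n+1)(n+2)/2$ [9]; see [10] for $n=3$. Cup length modulo two cannot give an exponential bound, since real projective space has triangulations with $e^{O(\sqrt n\log n)}$ vertices [11]. We also recall an announcement, by Frick, Hosseini and coauthors, of a lower bound $e^{\Omega(\sqrt n)}$ for projective spaces. We have not verified this reference and do not use it.

This paper determines the optimal exponent, in two parts:

1. For every accessible system, every memoryless quantizer of bounded error produces a symbol with at least $2^{n/2}$ successors or predecessors. An exponential bound remains on any cube whose side exceeds twice the quantization error.
2. One quantizer, independent of the system, attains $2^{n/2+o(n)}$ and preserves the guarantees of the interface in [2].

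The lower bound uses the triangular transport of Rosenblatt and Knothe [12] and adapts Rioul's proof of the entropy power inequality [13]. The new step is a fixed-point argument that produces, from two arbitrary covers, the nearly nonpositive correlation that this proof needs. The count of transitions uses Maurey's empirical method [14]. The construction uses a connectivity theorem of Chudnovsky and Meshulam [15].

Section II fixes the setting. Section III defines the degree and proves the inequality for covers. Section IV contains the main results, Section V gives applications, and Section VI compares quantizers. Section VII concludes.

## II. Preliminaries

### A. Notation

The closed Euclidean ball is $B(x,r)$, and $\omega_n$ is the volume of $B(0,1)$. Cubes are axis-parallel. The *width* of a set is its diameter in the maximum norm. Logarithms are natural, $I$ denotes mutual information, and $\Theta_{<i}=(\Theta_1,\dots,\Theta_{i-1})$. The centered normal density of variance $\sigma^2$ is $\varphi_\sigma$. We write $\varphi=\varphi_1$, with distribution function $\Phi$.

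### B. System properties

The continuous dynamics underlying the abstraction are
$$\dot\xi(t)=f(\xi(t),v(t)),\qquad \xi(t)\in\mathbb R^n,\quad v(t)\in U'.\tag{1}$$
Throughout, $f$ is continuous and locally Lipschitz in $\xi$, the set $U'$ is compact, and inputs are piecewise continuous. Accessibility is used in the following form.

**Assumption 1** (accessibility on $X$). For every $x\in X$ and $\tau>0$, there is a state to which all points of some neighborhood of $x$ can be steered in time at most $\tau$.

**Remark 1.** Assumption 1 holds for smooth systems whose vector fields $f(\cdot,v)$, $v\in U'$, satisfy the Lie algebra rank condition. Indeed, Krener's construction [16] gives an arbitrarily short input with $n$ constant pieces whose endpoint has an invertible derivative with respect to the $n$ durations. The implicit function theorem then applies. When $U'$ has nonempty interior, this covers controllable linear systems and Example 1 of [2].

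## III. Degree of an abstraction and an inequality for covers

**Definition 1.** A *quantizer of accuracy $\eta$* is a map $Q:\mathbb R^n\to\mathbb R^n$ that takes finitely many values on bounded sets and satisfies $\|Q(x)-x\|\le\eta$. Its values are the *symbols*. The *cell* $C_q$ of a symbol $q$ is the closure of $Q^{-1}(q)$.

As in [2], the abstract state is $x_2(t)=Q(\xi(t))$.

**Definition 2.** There is a *transition* $q\to q'$ if, for every $\tau>0$, some trajectory of (1) goes from $Q^{-1}(q)$ to $Q^{-1}(q')$ in time at most $\tau$. This includes $q\to q$. Let $D_+$ and $D_-$ be the suprema of the numbers of successors and predecessors of a symbol. The *degree* is $D=\max\{D_+,D_-\}$.

These are the changes of symbol that an implementation must handle, however small its latency. Since speeds are locally bounded,
$$q\to q'\quad\Longrightarrow\quad C_q\cap C_{q'}\ne\emptyset.\tag{2}$$

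**Example 1.** Let $f=F(\xi)+v$, with $-F(\xi)$ in the interior of $U'$ for all $\xi$. The state can move in every direction, so the converse of (2) holds and $D_+=D_-$. The cubic lattice has $D=3^n$. The nearest-point quantizer of any lattice $\Lambda$ has $D\ge2^{n+1}-1$. Indeed, if $\pm z$ are shortest vectors in a nonzero class of $\Lambda/2\Lambda$, then the cells of $0$ and $\pm z$ share the point $\pm z/2$. $\square$

The next theorem is the main tool. Define
$$\rho(\delta)=\min\Big\{2\sqrt{\delta/\pi},\ 1-\frac1{2\pi}\Big\}.$$

**Theorem 1.** Let $(A_j)$ and $(A'_{j'})$ be finite covers of $[0,1]^n$, both relatively open or both closed, by sets of width at most $\delta<1$. Suppose that each $A_j$ meets at most $a$ of the sets $A'_{j'}$, and each $A'_{j'}$ meets at most $b$ of the sets $A_j$. Then
$$a^{-2/n}+b^{-2/n}\le1+\rho(\delta).\tag{3}$$

**Proof:** Closed covers can be slightly enlarged to open ones without creating new intersecting pairs, and $\rho$ is continuous. We may therefore assume that the covers are open. Take continuous partitions of unity $(p_j)$ and $(p'_{j'})$ subordinate to them. Let $N$ bound the sizes of both covers, and let $M$ be a large integer.

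*Step 1: a random experiment.* A *configuration* assigns a point $x^k\in[0,1]^n$ to each $k\in\{0,\dots,M-1\}^n$. Let $\Theta$ be uniform on $[0,1)^n$ and put $K=\lfloor M\Theta\rfloor$. Given $\Theta$, draw $J$ and $J'$ independently, with probabilities $p_j(x^K)$ and $p'_{j'}(x^K)$.

The sets $A_J$ and $A'_{J'}$ both contain $x^K$. Thus $J'$ has at most $a$ possible values given $J$, and $J$ has at most $b$ given $J'$. Hence
$$I(\Theta;J'\mid J)\le\log a,\qquad I(\Theta;J\mid J')\le\log b.\tag{4}$$

Let $g_i$, $g'_i$ and $g^*_i$ be the conditional densities of $\Theta_i$ given $(J,\Theta_{<i})$, $(J',\Theta_{<i})$ and $(J,J',\Theta_{<i})$, respectively. They are constant on the intervals $[l/M,(l+1)/M)$ and depend on $\Theta_{<i}$ only through $K_{<i}$. Put
$$T_i(t)=\Phi^{-1}\Big(\int_0^tg_i\Big),\qquad Z_i=T_i(\Theta_i),$$
and define $T'_i,Z'_i$ from $g'_i$ in the same way. Then $Z_i$ is standard normal and independent of $J$, and $Z'_i$ is standard normal and independent of $J'$.

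Given $K=k$ and $J=j$, the variable $\Phi(Z_i)$ is uniform on an interval $E$. Its left endpoint and its length $|E|$ are, respectively,
$$\mathbb P(K_i<k_i\mid J=j,K_{<i}=k_{<i}),\qquad \mathbb P(K_i=k_i\mid J=j,K_{<i}=k_{<i}).\tag{5}$$

*Step 2: choice of the configuration.* Let
$$Y^k_i=\tfrac12\,\mathbb E[Z_i+Z'_i\mid K=k].$$
This number depends continuously on the configuration. To see this, write
$$\mathbb E[Z_i\mid K=k]=\sum_jp_j(x^k)\,\frac1{|E|}\int_E\Phi^{-1}.$$
By (5), each term is continuous where $p_j(x^k)>0$. Moreover, $|E|\ge M^{-n}p_j(x^k)$. By the Cauchy–Schwarz inequality, the term has absolute value at most $M^{n/2}p_j(x^k)^{1/2}$, so it extends continuously by zero. The same holds for $Z'_i$.

Consider the map that replaces every $x^k_i$ by the point of $[0,1]$ nearest to $x^k_i+Y^k_i$. By Brouwer's theorem it has a fixed configuration, which we use from now on. It satisfies
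$$Y^k_i\le0\ \text{ if }x^k_i=0,\qquad Y^k_i=0\ \text{ if }0<x^k_i<1,\qquad Y^k_i\ge0\ \text{ if }x^k_i=1.\tag{6}$$
In Steps 3–5, fix $i$, drop it from $Z,T,g$, and write $Y=Y^K_i$.

*Step 3: $\mathbb EY^2\le\rho(\delta)$.* By (6),
$$\mathbb E|Y|=\mathbb E[(2x^K_i-1)Y]=\tfrac12\mathbb E[(2x^K_i-1)(Z+Z')].$$
Choose $c_j$ with $|x_i-c_j|\le\delta/2$ on $A_j$. Since $Z$ is centered and independent of $J$,
$$\mathbb E[(2x^K_i-1)Z]=2\,\mathbb E[(x^K_i-c_J)Z]\le\delta\sqrt{2/\pi}.$$
The same bound holds for $Z'$, so $\mathbb E|Y|\le\delta\sqrt{2/\pi}$. Jensen's inequality gives $\mathbb E|Y|^3\le\mathbb E|Z|^3=2\sqrt{2/\pi}$. Therefore
$$\mathbb EY^2\le(\mathbb E|Y|\ \mathbb E|Y|^3)^{1/2}\le2\sqrt{\delta/\pi}.$$

For the other bound, put $s_j=1$ if $A_j$ meets the face $x_i=1$, and $s_j=-1$ otherwise. Define $s'_{j'}$ likewise. Let $G$ be the event $0<x^K_i<1$. Outside $G$ one has $s_J=s'_{J'}=2x^K_i-1$, because no set meets opposite faces. Hence
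$$0=\tfrac12\mathbb E[s_JZ+s'_{J'}Z']=\mathbb E|Y|+\tfrac12\mathbb E[(s_JZ+s'_{J'}Z')\mathbf 1_G].$$
Since $Y=0$ on $G$, this gives $\mathbb E|Y|\le d$, where $d=\frac12\mathbb E(|Z-Y|+|Z'-Y|)$. The triangle inequality yields $\sqrt{2/\pi}\le\mathbb E|Y|+d\le2d$. Finally, $\mathbb E[(Z+Z')Y]=2\mathbb EY^2$, so
$$\frac1{2\pi}\le d^2\le\tfrac12\mathbb E[(Z-Y)^2+(Z'-Y)^2]=1-\mathbb EY^2.$$

*Step 4: the correlation of $Z$ and $Z'$.* Put $\hat Z=\mathbb E[Z\mid K,J]$ and $\hat Z'=\mathbb E[Z'\mid K,J']$. These are independent given $K$, so
$$\mathbb E\hat Z\hat Z'=\mathbb E\big[\mathbb E[Z\mid K]\,\mathbb E[Z'\mid K]\big]\le\mathbb EY^2.$$
Since $\mathbb P(J=j,K_{\le i}=k_{\le i})\le M^{-i}$, (5) gives
$$\mathbb E|E|^2\le\mathbb E|E|\le M^{-i}\sum_{j,k_{<i}}\sum_{k_i}\mathbb P(k_i\mid j,k_{<i})\le N/M.$$
For a Lipschitz function $\psi$ on $[0,1]$, compare $Z$ with the value of $\psi$ at the left endpoint of $E$. This value is a function of $(K,J)$, so
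$$\|Z-\hat Z\|_{L^2}\le\|\Phi^{-1}-\psi\|_{L^2(0,1)}+\operatorname{Lip}(\psi)\sqrt{N/M}.$$
Let $e_M$ be the infimum of the right side over $\psi$. Lipschitz functions are dense in $L^2$, so $e_M\to0$ as $M\to\infty$. The same estimate holds for $Z'$. Consequently,
$$\mathbb EZZ'\le\rho(\delta)+2e_M.\tag{7}$$

*Step 5: the information in one coordinate.* Take $\lambda,\lambda'>0$ with $\lambda+\lambda'=1$, and put
$$H=-\lambda\log\lambda-\lambda'\log\lambda',\qquad S=\sqrt\lambda\,T+\sqrt{\lambda'}\,T',\qquad\sigma^2=1+\rho(\delta)+2e_M.$$
By (7), $\mathbb ES(\Theta_i)^2\le\sigma^2$.

Condition on $(J,J',\Theta_{<i})$. On $\{g^*>0\}$, apart from finitely many endpoints, both $g$ and $g'$ are positive and $S$ is finite and strictly increasing. Hence
$$\int_{\{g^*>0\}}\varphi_\sigma(S)\,\frac{dS}{dt}\,dt\le1.$$
On the same set, the weighted arithmetic–geometric mean inequality gives
$$\frac{dS}{dt}=\sqrt\lambda\,\frac g{\varphi(T)}+\sqrt{\lambda'}\,\frac{g'}{\varphi(T')}\ \ge\ e^{H/2}\Big(\frac g{\varphi(T)}\Big)^{\lambda}\Big(\frac{g'}{\varphi(T')}\Big)^{\lambda'}.$$
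With all functions evaluated at $\Theta_i$, it follows that
$$\mathbb E\Big[e^{H/2}\varphi_\sigma(S)\Big(\frac g{g^*\varphi(Z)}\Big)^{\lambda}\Big(\frac{g'}{g^*\varphi(Z')}\Big)^{\lambda'}\Big]\le1.$$
Apply Jensen's inequality to the logarithm. One has $\mathbb E\log\varphi_\sigma(S)\ge-\frac12\log(2\pi e\sigma^2)$ and $\mathbb E\log\varphi(Z)=\mathbb E\log\varphi(Z')=-\frac12\log(2\pi e)$. Also, $\mathbb E\log(g^*/g)=I(\Theta_i;J'\mid J,\Theta_{<i})$, and similarly for $g'$. Thus
$$\lambda I(\Theta_i;J'\mid J,\Theta_{<i})+\lambda'I(\Theta_i;J\mid J',\Theta_{<i})\ge\tfrac12(H-\log\sigma^2).$$

*Step 6: summation.* Sum over $i$, use the chain rule and (4), and let $M\to\infty$. This gives
$$\lambda\log a^{-2/n}+\lambda'\log b^{-2/n}+H\le\log(1+\rho(\delta)).$$
For $\lambda=a^{-2/n}/(a^{-2/n}+b^{-2/n})$, the left side equals $\log(a^{-2/n}+b^{-2/n})$. $\square$

Applying Theorem 1 on larger and larger cubes gives the following statement.

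**Corollary 1.** Consider two locally finite covers of $\mathbb R^n$, both open or both closed, by sets of uniformly bounded diameter. With $a,b$ as in Theorem 1,
$$a^{-2/n}+b^{-2/n}\le1.$$
In particular, some member of any such cover meets at least $2^{n/2}$ members, itself included.

## IV. Symbolic models

We first extract two covers from the transition relation.

**Proposition 1.** Let Assumption 1 hold on a closed cube $X$, let $Q$ have accuracy $\eta$, and let $\eta'>\eta$. There are relatively open covers $(A_q)$ and $(A'_q)$ of $X$, indexed by the symbols whose cells meet $X$, such that $A_q\cup A'_q\subset B(q,\eta')$ and
$$A_q\cap A'_{q'}\ne\emptyset\quad\Longrightarrow\quad q\to q'.$$

**Proof:** Fix $x\in X$. Let $y_l$ be the state given by Assumption 1 for $\tau=1/l$. Then $y_l\to x$, and along a subsequence $Q(y_l)$ is a constant symbol $s(x)$. Thus $x\in C_{s(x)}$. If $x\in C_q$, every neighborhood of $x$ meets $Q^{-1}(q)$, and so $q\to s(x)$.

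Choose $0<r_x<\eta'-\eta$ so that $B(x,2r_x)$ meets only cells containing $x$. Cover $X$ by the interiors of finitely many balls $B(x,r_x)$, and let $r$ be the least of their radii. Let $A'_{q'}$ be the part of $X$ covered by those interiors with $s(x)=q'$. Let $A_q$ consist of the points of $X$ at distance less than $r$ from $C_q$.

If $A_q$ meets $A'_{q'}$, then $C_q$ meets some $B(x,2r_x)$ with $s(x)=q'$. Hence $x\in C_q$ and $q\to q'$. $\square$

**Theorem 2.** Let Assumption 1 hold on a closed cube $X$ of side $R>2\eta$. Every quantizer of accuracy $\eta$ has the following properties.

i) $D_+^{-2/n}+D_-^{-2/n}\le1+\rho(2\eta/R)$, and in particular $D\ge1.04^n$. If Assumption 1 holds on $\mathbb R^n$, then
$$D\ge2^{n/2}.$$

ii) At least $R^n/(\omega_n\eta^n)$ cells meet $X$. Between their symbols there are at least $2^{n/2}(R-2\eta)^n/(\omega_n\eta^n)$ transitions.

**Proof:** Take the covers of Proposition 1, with $2\eta'<R$. Rescale $X$ to the unit cube, apply Theorem 1 with $\delta=2\eta'/R$, and let $\eta'\downarrow\eta$. This proves the first inequality of i). The other two follow from $(1-1/(4\pi))^{-1/2}>1.04$ and from letting $R\to\infty$.

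The number of cells in ii) follows by comparing volumes. To count transitions, take partitions of unity $(p_q)$ and $(p'_q)$ subordinate to the two covers. For $x\in X$, draw independent symbols $V,V'$ with probabilities $p_q(x)$ and $p'_q(x)$. Put $\phi(x)=\frac12\mathbb E(V+V')$. Then $\phi$ is continuous and $\|\phi(x)-x\|\le\eta'$.

Let $y$ lie in the concentric cube of side $R-2\eta'$. Brouwer's theorem, applied to $x\mapsto y+x-\phi(x)$, gives $x\in X$ with $\phi(x)=y$. At this point,
$$\mathbb E\Big\|\frac{V+V'}2-y\Big\|^2\le\tfrac14\mathbb E\|V-x\|^2+\tfrac14\mathbb E\|V'-x\|^2\le\frac{\eta'^2}2.$$
Since $V\to V'$ always holds, the balls of radius $\eta'/\sqrt2$ around the midpoints of transitions cover the smaller cube. Compare volumes and let $\eta'\downarrow\eta$. $\square$

The matching construction rests on a feature of high dimension. Two symbols within distance $\eta$ of a state can be $2\eta$ apart, but most such pairs are only about $\sqrt2\,\eta$ apart. We arrange that the exceptional pairs never have touching cells.

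The *clique complex* of a graph has the cliques as its simplices. We use the theorem of Chudnovsky and Meshulam [15]:

> If every set of at most $2n$ vertices of a nonempty finite graph has a common neighbor, then its clique complex is $(n-1)$-connected.

**Theorem 3.** For all sufficiently large $n$ and every $\eta>0$, there is a periodic quantizer of accuracy $\eta$ such that:

i) every cell is a finite union of cubes and meets at most $2^{n/2}e^{2\sqrt{n\log n}}$ cells;

ii) there are at most $6n^3/(\omega_n\eta^n)$ symbols per unit volume.

Consequently, $D\le2^{n/2}e^{2\sqrt{n\log n}}$ for every system (1).

**Proof:** Put
$$h=1/n,\qquad t=2\sqrt{(\log n)/n},\qquad\ell=h+(1+2h)\sqrt{2+2t}.$$
We construct a quantizer of accuracy $1+h$ and then rescale. Let $W=n^{-2}\mathbb Z^n$. The cubes of this grid have diameter at most $h$.

*Step 1: the symbols.* For $w,w'\in W$ with $\|w-w'\|\le1+2h$, let
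$$\Gamma(w,w')=\{z\in B(w,1):\|z-w'\|>\ell-h\}.$$
If $z\in B(w,1)$ and $\langle z-w,w-w'\rangle\le t\|w-w'\|$, then $\|z-w'\|^2\le(1+2h)^2(2+2t)$. Thus $\Gamma(w,w')$ lies in a cap of $B(w,1)$ cut off at distance $t$ from the center. Such a cap lies in a ball of radius $\sqrt{1-t^2}$, so its volume is at most $\omega_ne^{-nt^2/2}=\omega_n/n^2$.

Take a Poisson process of intensity $n^3/\omega_n$ on $\mathbb R^n/8\mathbb Z^n$, and lift it to a periodic set $\mathcal P$. For large $n$, with positive probability all of the following hold:

- (a) each $B(w,1)$, $w\in W$, contains at least $n^3/2$ points;
- (b) each $\Gamma(w,w')$ contains at most $n^2/8$ points;
- (c) each $B(w,\ell+h)$ contains at most $\Delta:=2n^3(\ell+h)^n$ points;
- (d) the density of $\mathcal P$ is at most $2n^3/\omega_n$.

Indeed, the sets in (a)–(c) embed in the torus, so all counts are Poisson. Each condition in (a), (c) and (d) fails with probability at most $e^{-n^3/8}$. In (b) the mean is at most $n$, so the failure probability is at most $(8e/n)^{n^2/8}$. Up to periodicity, there are only $e^{O(n\log n)}$ conditions.

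*Step 2: a continuous choice of cliques.* Join distinct points of $\mathcal P$ at distance at most $\ell$, and let $\mathcal K$ be the clique complex. By (c), each point has at most $\Delta$ neighbors, counting itself. For a face $F$ of the grid $W$, of any dimension, put
$$\mathcal P_F=\mathcal P\cap\bigcup_{w\text{ a vertex of }F}B(w,1).$$
Let $\mathcal K_F$ be the subcomplex induced on $\mathcal P_F$. These subcomplexes increase with $F$.

Fix a vertex $w$ of $F$. For $q\in\mathcal P_F$, choose $w'\in W$ with $\|q-w'\|\le h$. Then $\|w-w'\|\le1+2h$, and every point of $B(w,1)$ farther than $\ell$ from $q$ lies in $\Gamma(w,w')$. By (a) and (b), any set of at most $2n$ points of $\mathcal P_F$ has at least
$$n^3/2-2n\cdot n^2/8-2n>0$$
common neighbors in $\mathcal P_F$. Hence $\mathcal K_F$ is $(n-1)$-connected.

We can now define a continuous map $\gamma:\mathbb R^n\to\mathcal K$ with $\gamma(F)\subset\mathcal K_F$, by induction on the dimension of $F$. The boundary of $F$ is already mapped into $\mathcal K_F$, and connectivity extends the map over $F$. Making one choice per orbit of faces ensures that $\gamma$ commutes with translations by $8\mathbb Z^n$.

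Let $\gamma_q(x)$ be the barycentric coordinates of $\gamma(x)$. Then
$$\gamma_q(x)>0\ \Rightarrow\ \|x-q\|\le1+h,\qquad\gamma_q(x)\gamma_{q'}(x)>0\ \Rightarrow\ \|q-q'\|\le\ell.\tag{8}$$

*Step 3: the quantizer.* At every $x$, the largest coordinate $\gamma_q(x)$ is at least $1/\Delta$. By periodicity, the functions $\gamma_q$ are uniformly equicontinuous. Partition $\mathbb R^n$ periodically into half-open cubes so small that every $\gamma_q$ varies by less than $1/\Delta$ on the closure of each cube.

On each cube, let $Q$ be the symbol with the largest coordinate at the center, breaking ties lexicographically. Then $\gamma_q>0$ on $C_q$. By (8), the accuracy is $1+h$, and touching cells have symbols at distance at most $\ell$. Each cell therefore meets at most $\Delta$ cells, where for large $n$
$$\Delta\le2n^3(1+4h)^n(2+2t)^{n/2}\le2e^4n^3\,2^{n/2}e^{\sqrt{n\log n}}\le2^{n/2}e^{2\sqrt{n\log n}}.$$
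Rescale by $\eta/(1+h)$. Then ii) follows from (d), since $2(1+h)^n<6$. The bound on $D$ follows from (2). $\square$

**Remark 2.** A transition can be serialized, for instance by crossing the corner of a cube one facet at a time. Suppose that every transition is replaced by a path of at most $k$ edges in a graph that has a loop at each vertex and in- and out-degrees at most $d$. Under Assumption 1 on $\mathbb R^n$, Theorem 2 gives $d^k\ge2^{n/2}$. Polynomial degree therefore requires $\Omega(n/\log n)$ events in an arbitrarily short time.

## V. Applications

*Control interfaces.* Consider $\dot x_1=F(x_1)+Bu$, and suppose that for some $P\succ0$, $L$ and $\alpha>0$,
$$(x-x')^TP\big(F(x)-F(x')+BL(x-x')\big)\le-\alpha\|x-x'\|_P^2,$$
where $\|z\|_P^2=z^TPz$. The matrix inequality of [2] provides this estimate for incrementally quadratic systems.

Use the interface $u=v+L(x_1-x_2)$ of [2] with the quantizer of Theorem 3, and start from $\xi(0)=Q(x_1(0))$. The error $e=x_1-\xi$ satisfies, almost everywhere,
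$$\tfrac{d}{dt}\|e\|_P\le-\alpha\|e\|_P+\|P^{1/2}BL\|\,\eta.$$
Hence $\|x_1-x_2\|\le\kappa\eta$ and $\|u-v\|\le\|L\|\kappa\eta$ at all times, where
$$\kappa=1+\lambda_{\min}(P)^{-1/2}\max\{\|P^{1/2}\|,\ \|P^{1/2}BL\|/\alpha\}.$$
The constant $\kappa$ does not depend on the quantizer. The guaranteed precision and input margin are thus the same as for the cubic lattice.

*Sampled models.* Let $f$ be globally Lipschitz in $\xi$. Fix a constant input and a sampling period, with flow map $\phi$. A sampled model that is sound under some positive measurement error must contain every pair $(q,q')$ with $\phi(C_q)\cap C_{q'}\ne\emptyset$. Corollary 1 applies to the covers $(C_q)$ and $(\phi^{-1}(C_{q'}))$. Some symbol therefore has at least $2^{n/2}$ successors or predecessors for this single input. Accessibility is not needed here.

*Triangulated tori.* Corollary 1 also applies to the problem recalled in Section I.

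**Corollary 2.** Every simplicial triangulation of the $n$-torus has at least $2^{n/2}$ vertices, and at least $\big(n/(2\log(n+1))\big)^{n/2}$ simplices of dimension $n$.

**Proof:** Lift the triangulation to $\mathbb R^n$. By periodicity, its simplices have uniformly bounded diameter, and the star of each vertex has as many edges and $n$-simplices as the star of its image.

Two open vertex stars meet exactly when their vertices are equal or adjacent. Corollary 1 thus gives a vertex with at least $2^{n/2}-1$ neighbors.

Next, use the cover by closed $n$-simplices and the cover by closed stars of the original vertices in the barycentric subdivision. A simplex meets only the stars of its own $n+1$ vertices. The largest number $b$ of $n$-simplices at a vertex therefore satisfies
$$b^{-2/n}\le1-(n+1)^{-2/n}\le\frac{2\log(n+1)}n.\qquad\square$$

## VI. Comparison

Consider the system of Example 1. An entry $c$ in the table stands for $(c+o(1))^n$. Symbols and transitions are counted per volume $\omega_n\eta^n$, in the limit of a large workspace.

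| Quantizer | Symbols | Successors per symbol | Transitions |
|---|---|---|---|
| Cubic lattice of [2], [3] | $\sqrt{\pi e/2}\approx2.07$ | $3$ | $\approx6.20$ |
| Any lattice, nearest point | $\ge1$ | $\ge2$ | $\ge2$ |
| Any quantizer (Theorem 2) | $\ge1$ | $\ge\sqrt2$ at some symbol | $\ge\sqrt2$ |
| Theorem 3 | $1$ | $\le\sqrt2$ at every symbol | $\sqrt2$ |

The quantizer of Theorem 3 attains all three optimal exponents at once.

## VII. Conclusion

For accessible systems on $\mathbb R^n$ with compact input sets, the least degree of a symbolic model without time sampling, over all memoryless quantizers of bounded error, is $2^{n/2+o(n)}$. The cubic lattice can thus be improved exponentially, but no adaptive or multi-scale choice of cells removes the exponential growth.

The construction is probabilistic, its advantage is asymptotic in $n$, and its cells need not be convex or connected. The optimal base for convex cells and the exact subexponential factor are not determined here. Quantizers with memory lie outside the scope of the lower bound.
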